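# What Does the Centered Kernel Learn from Infinitely Many Unlabelled Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Centered kernel regularization (Mai & Couillet, 2018) was proposed against two degeneracies of Laplacian semi-supervised learning: one in high dimension, and one in fixed dimension with infinitely many unlabelled data (Nadler et al., 2009). Only the first has been analyzed. We show that in the second regime, with a heat kernel of shrinking bandwidth, the method learns only the density of the data. At a fixed generic parameter it puts almost all points in one class. Tuning and iteration do not help: on a balanced Gaussian mixture, even an oracle choice of parameters gives accuracy 1/2, however far apart the classes are. We then replace centering by a rank-one correction that provably keeps the high dimensional performance and has a nondegenerate limit in fixed dimension.

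## 1. Introduction

Graph-based semi-supervised learning spreads a few known labels over a similarity graph built from many unlabelled data. Its standard form, Laplacian regularization, degenerates in two regimes. In fixed dimension, the scores become flat as the unlabelled sample grows and the bandwidth shrinks (Nadler et al., 2009). In high dimension, unlabelled data stop contributing to the accuracy (Mai & Couillet, 2017).

Mai & Couillet (2018) trace both failures to the fact that constant vectors minimize the Laplacian penalty. They therefore center the kernel matrix, which makes constant vectors the most heavily penalized. The benefit in high dimension is established there and in (Mai & Couillet, 2021). For the regime of Nadler et al. the argument is heuristic, and to our knowledge nobody has asked what the centered scores converge to.

This article answers that question. The rescaled scores are indeed not flat, but they depend on a point only through the density at that point. We compute the limit explicitly, for the basic and the iterated algorithm, at any bandwidth for which degrees grow faster than $\log n$ and $h=o(1/\log n)$. The failure persists up to the edge of the spectrum, where the norm constraint of the method takes effect. We also give a kernel that works in both regimes, as centering was meant to.

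Section 2 recalls the method and related work. Section 3 introduces the new kernel and explains the mechanism. Section 4 states the results, whose proofs are in the supplementary material.

## 2. Background

### 2.1. Problem setup

The data $x_1,\dots,x_n\in\mathbb R^p$ are split into a labelled index set $\mathcal L$ of size $n_l$, containing both classes, and an unlabelled set $\mathcal U$ of size $n_u$. The vector $y\in\mathbb R^{n_l}$ holds the $\pm1$ labels minus their average, so $\sum_j y_j=0$.

Let $\eta_t$ be the density of $\mathcal N(0,tI_p)$. The affinity matrix is
$$W_{ij}=\kappa(x_i,x_j),\qquad \kappa(x,x')=\frac1{nh^p}\,\eta_1\Big(\frac{x-x'}h\Big).$$
The prefactor only sets the units of the parameters.

**Assumption 1** (Infinite unlabelled data). The dimension $p$ is fixed and $n\to\infty$.

1. The unlabelled data are i.i.d. with a uniformly continuous density $\rho$.
2. $h\log n\to0$ and $nh^p/\log n\to\infty$.
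3. The labelled points are deterministic, $n_l=o(n)$, and the largest number of them in a ball of radius $h$ is $o(nh^p)$.

We write $\rho_*=\max\rho$ and $\rho_i=\rho(x_i)$. Limits and $o(\cdot)$ terms are in probability, and bounds hold with probability tending to one.

### 2.2. Centered kernel regularization

Let $P=I_n-\frac1n1_n1_n^{\mathsf T}$ and $K=PWP$. Given $\alpha>0$, $\lambda\in(0,\infty]$ and an integer $m\ge1$, a *score vector* is a solution $f$ of
$$(\alpha I-K)^mf=a,\qquad a_u=0,\qquad f_l+\lambda^{-1}a_l=y. \tag{1}$$
Points are classified by the sign of $f_i$. The case $m=1$ is the basic algorithm of Mai & Couillet (2018), and $m>1$ is their iterated algorithm. For $m=1$ and $\lambda=\infty$, (1) gives $f_u=(\alpha I-K_{uu})^{-1}K_{ul}y$.

The method comes from minimizing $-f^{\mathsf T}Kf+\lambda\|f_l-y\|^2$ with $\|f\|$ prescribed. Every minimizer solves (1) with $m=1$ and a multiplier $\alpha\ge\|K_{uu}\|$, so this is the range we study. Under Assumption 1, $\|K_{uu}\|\to\rho_*$ (Lemma 1).

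### 2.3. Related work

In fixed dimension, flatness can be avoided by powers of the Laplacian (Zhou & Belkin, 2011) or by Poisson learning (Calder et al., 2020), whose continuum limit was proved by Bungert et al. (2024). These results do not concern centered kernels or high dimension.

The closest negative result is that of Marin et al. (2019), who show that kernel K-means with a small bandwidth isolates the mode of the density. It concerns an unsupervised partition criterion, in a continuum approximation.

Our positive result leads to a density-based metric, an established idea in semi-supervised learning (Bijral et al., 2011). The particular metric, and the exponential weights used in the proofs, come from the theory of Schrödinger operators (Combes & Thomas, 1973; Agmon, 1982).

## 3. Algorithm and motivation

### 3.1. Anchored kernel regularization

Centering subtracts the mean of the feature vectors. We instead project out the feature vector of the mean $\bar x=\frac1n\sum_ix_i$:
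$$K^\circ_{ij}=\kappa(x_i,x_j)-\frac{\kappa(x_i,\bar x)\,\kappa(\bar x,x_j)}{\kappa(\bar x,\bar x)}. \tag{2}$$
This is the familiar covariance of a Gaussian process conditioned to vanish at $\bar x$. We call it the *anchored* kernel.

> **Algorithm 1** Anchored kernel semi-supervised learning
>
> 1. **Input:** data, centered labels $y$, heat kernel $\kappa$, parameter $\alpha$.
> 2. Form $K^\circ$ by (2).
> 3. Compute $f_u^\circ=(\alpha I-K^\circ_{uu})^{-1}K^\circ_{ul}y$.
> 4. **Output:** the signs of $f_u^\circ$.

### 3.2. Motivation

Put $R=(\zeta I-W)^{-1}$ and $v=R1_n$. Whenever the right side is defined,
$$(\zeta I-K)^{-1}=R-\frac{vv^{\mathsf T}}{1_n^{\mathsf T}v}+\frac{1_n1_n^{\mathsf T}}{n\zeta}. \tag{3}$$
Indeed, $R_0=R-vv^{\mathsf T}/1_n^{\mathsf T}v$ satisfies $PR_0=R_0$, so $(\zeta I-K)R_0=P(\zeta I-W)R_0=P$.

Only the first term of (3) knows whether two points are close, and it decays exponentially at scale $h$. The second term does not decay. It is built from the Katz centrality $v$ (Katz, 1953), and for a narrow kernel $v_i\approx1/(\zeta-\rho_i)$. Away from the labels, this term dominates the first.

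The correction in (2) is itself local when $h$ is small. In high dimension it is nearly constant and acts like centering.

## 4. Theoretical support

### 4.1. Main results

Fix $m$, put $\omega=(1+\alpha^m/\lambda)^{-1}$, and define
$$g(\zeta)=\int\frac{\rho(x)\,dx}{\zeta-\rho(x)},\qquad S(\zeta)=\frac1{n_l}\sum_{j\in\mathcal L}\frac{y_j}{\zeta-\rho_j},$$
$$\Gamma(r,\xi)=\sum_{t\ge1}\binom{t+m-1}{t}r^{t-1}\eta_t(\xi),\qquad \mathcal D_\alpha F=\frac{(-1)^{m-1}\alpha^{m+1}}{(m-1)!}\,\partial_\zeta^{m-1}F\Big|_{\zeta=\alpha}.$$

**Theorem 1** (Limiting scores). *Let Assumption 1 hold and fix $\delta>0$. For all but $o(n)$ indices $i\in\mathcal U$, uniformly in $\alpha\ge\rho_*+\delta$ and in $\lambda$,*
$$\frac{\alpha n}{\omega n_l}f_i=N_\alpha(x_i)+\Phi_\alpha(\rho_i)+o(1),$$
*where*
$$N_\alpha(x)=\frac1{n_lh^p}\sum_{j\in\mathcal L}y_j\,\Gamma\Big(\frac{\rho(x)}\alpha,\frac{x-x_j}h\Big),\qquad \Phi_\alpha(r)=-\mathcal D_\alpha\frac{S(\zeta)}{g(\zeta)(\zeta-r)}.$$
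*If $n_lh^p\to0$, the same statement holds without the term $N_\alpha$.*

For $m=1$ the limit is
$$\Phi_\alpha(r)=-\frac{\alpha^2S(\alpha)}{g(\alpha)(\alpha-r)},$$
whose sign does not depend on $r$.

**Conclusion 1** (Collapse to one class). *Let $m=1$ and $n_lh^p\to0$, and fix $\alpha>\rho_*$ with $S(\alpha)$ bounded away from zero. Then all but $o(n)$ points receive the sign of $-S(\alpha)$. With one labelled point per class, they go to the class whose labelled point has the lower density.*

Moving the decision threshold does not repair this. Since $\Phi_\alpha$ is strictly monotone, thresholding the limiting score only thresholds the density.

**Remark 1** (The scale $h^{-p}$ is sharp). Let $m=1$, and draw the labelled pairs i.i.d. from the model with $n_lh^p\to\infty$ and $n_l=o(n)$. Assumption 1 then holds with high probability, by a Chernoff bound. Let $\bar y(x)$ be the conditional mean of the centered label.

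Now $N_\alpha$ is a kernel estimator with variance $O(1/(n_lh^p))$, and $\int\Gamma(r,\xi)\,d\xi=1/(1-r)$. The limiting score is therefore
$$\frac{\rho(x)\bar y(x)-\alpha S(\alpha)/g(\alpha)}{1-\rho(x)/\alpha},\qquad\text{with } S(\alpha)=\int\frac{\rho\bar y}{\alpha-\rho}.$$
It has mean zero under $\rho$ and takes both signs unless $\bar y=0$. So the collapse ends when the balls of radius $h$ around the labels cover the data, which is when a purely supervised kernel estimator becomes consistent.

Theorem 1 leaves open two ways in which tuning might help. One could place $\alpha$ at a zero of $S$. One could also let $\alpha$ approach $\|K_{uu}\|$, as a constraint $\|f\|\asymp\sqrt n$ forces when there are few labels. The next theorem rules out both. Set
$$M(\alpha)=\sum_{j\in\mathcal L}y_j\,\Gamma(\rho_j/\alpha,0).$$

**Assumption 2** (Finitely many generic labels). For $x\sim\rho$, the law of $\rho(x)$ has no atom. The labelled points are fixed and distinct, with $\rho_j<\rho_*$. Moreover $\sum_jy_j\rho_j\ne0$, $M(\rho_*)\ne0$, and $S$ and $M$ have no common zero in $(\rho_*,\infty)$.

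The last three conditions hold for Lebesgue-almost every $(\rho_j)_{j\in\mathcal L}$ (Lemma 3). With one label per class they hold as soon as the two densities differ.

**Theorem 2** (Every tuning gives a density rule). *Let Assumptions 1 and 2 hold, and fix $m$ and $D>0$. Then*
$$\sup_f\ \min_{q}\ \frac1n\,\#\{i\in\mathcal U:\ \operatorname{sign}f_i\ne\operatorname{sign}q(\rho_i)\}\longrightarrow0.$$
*The minimum is over nonzero real polynomials of degree at most $m$. The supremum is over all solutions of (1) with $\alpha\ge\|K_{uu}\|$, $\lambda\ge n^{-D}$ and $\|f\|\le n^D$.*

### 4.2. Asymptotic performance

Take the mixture $\frac12\mathcal N(\mu_1,I_p)+\frac12\mathcal N(\mu_2,I_p)$ with $p$ fixed, and draw finitely many labelled points from each class. Since $\nabla\rho\ne0$ almost everywhere, $\rho(x)$ has an absolutely continuous law. Assumption 2 thus holds almost surely.

By symmetry, the class of $x$ is independent of $\rho(x)$. The Glivenko–Cantelli theorem, applied to unions of at most $m+1$ intervals, gives the following.

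**Conclusion 2** (Chance level under oracle tuning). *On this mixture, for every $m$ and every separation $\|\mu_1-\mu_2\|$, the best accuracy among all the score vectors of Theorem 2 tends to $1/2$.*

We now turn to the anchored kernel. For $\alpha>\rho_*$, let
$$d_\alpha(x,x')=\inf_{\gamma:\,x\to x'}\int_\gamma\sqrt{2\log(\alpha/\rho)}\ |d\gamma|.$$

**Theorem 3** (Anchored kernel in fixed dimension). *Let Assumption 1 hold with $p\ge2$ and with $\rho$ smooth, positive and of finite mean $\bar\mu$. Let the labelled points be fixed, distinct and different from $\bar\mu$, and fix $\alpha>\rho_*$. Then Algorithm 1 gives all but $o(n)$ points the class of their $d_\alpha$-nearest labelled point.*

The unlabelled data enter through the metric: crossing a valley of width $w$ on which $\rho\le\varepsilon$ costs at least $w\sqrt{2\log(\alpha/\varepsilon)}$.

On the mixture above, with $\alpha>(2\pi)^{-p/2}$ fixed, the integrand is bounded below everywhere and bounded above near the two means, uniformly in the separation. The limiting accuracy therefore tends to one as the separation grows.

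The last result concerns the high dimensional model of Mai & Couillet (2018), with the bandwidth rule of their experiments. Let $X=[x_1,\dots,x_n]$ and $K^{\rm lin}=\frac1nPX^{\mathsf T}XP$. Their Theorem 1 describes the score $f_u^{\rm lin}=(\alpha I-K^{\rm lin}_{uu})^{-1}K^{\rm lin}_{ul}y$.

**Theorem 4** (Anchored kernel in high dimension). *Let the $x_i$ be independent, with law $\mathcal N(\mu_1,I_p)$ or $\mathcal N(\mu_2,I_p)$ according to their class, and $\|\mu_1-\mu_2\|=O(1)$. Suppose that $p/n\to c_0\in(0,\infty)$, that $n_u/n\to c_u\in(0,1)$, and that the class proportions in $\mathcal L$ and $\mathcal U$ differ by $o(1)$.*

*Fix $\alpha,\delta>0$ such that $\alpha\ge\|K^{\rm lin}_{uu}\|+\delta$ with probability tending to one. Run Algorithm 1 with $\kappa(x,x')=e^{-\|x-x'\|^2/(2p)}$ and parameter $\alpha^\circ=(\alpha/c_0+e-2)/e$. Then*
$$n^{-1/2}\|f_u^\circ-f_u^{\rm lin}\|\to0.$$

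**Conclusion 3** (One kernel for both regimes). *In high dimension, the anchored and centered scores have the same limiting class-wise distributions, hence the same gain from unlabelled data. In fixed dimension, the anchored classifier converges to a geodesic nearest-label rule.*

## 5. Conclusion

With a narrow kernel and few labels, centering replaces the flat scores of Laplacian regularization by a function of the density, and the classification remains degenerate. Anchoring removes this defect and keeps the high dimensional gain.

The negative results do not cover fixed bandwidths, values of $\alpha$ inside the spectrum of $K_{uu}$, or scores of superpolynomial norm. Theorem 2 also excludes densities with plateaus. All results are asymptotic, and the anchored kernel remains to be tested on real data.

---

# Supplementary material

Assumption 1 is in force in Sections A–D. We write $\xi_{ij}=(x_i-x_j)/h$, and $O(n^{-\infty})$ for a term smaller than every power of $n$. Since $h\log n\to0$, we have $e^{-c/h}=O(n^{-\infty})$ for each $c>0$.

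## A. Resolvent estimates

Covering $\mathbb R^p$ by cubes of diameter $h$ and using part 3 of Assumption 1 gives, for each $\theta>0$,
$$\sup_x\frac1{nh^p}\sum_{j\in\mathcal L}e^{-\theta\|x-x_j\|/h}\to0. \tag{4}$$

**Lemma 1.** *Let $\varphi_n$ be deterministic with $|\varphi_n(x,x',\xi)|\le Ce^{C\|\xi\|}$. Then, uniformly in $i,j$,*
$$\sum_bW_{ib}\,\varphi_n(x_i,x_j,\xi_{bi})=\rho_i\int\eta_1(\xi)\varphi_n(x_i,x_j,\xi)\,d\xi+o(1).$$
*Moreover $\|W\|\le\rho_*+o(1)$ and $\|K_{uu}\|\to\rho_*$.*

*Proof.* We have $\eta_1|\varphi_n|\le C'e^{-\|\xi\|}$. By (4), the terms with $b\in\mathcal L\cup\{i,j\}$ contribute $o(1)$.

Given $x_i$ and $x_j$, the other terms are independent and $O(1/(nh^p))$, with total variance $O(1/(nh^p))$. Bernstein's inequality bounds the probability of a deviation $\varepsilon<1$ by $2e^{-c\varepsilon^2nh^p}$, which allows a union bound over $i,j$. The mean is $(1-o(1))\int\eta_1\varphi_n\,\rho(x_i+h\xi)\,d\xi$, and $\rho$ is uniformly continuous. This proves the first claim.

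Taking $\varphi_n=1$ bounds the row sums of $W$, so $\|K_{uu}\|\le\|W\|\le\rho_*+o(1)$.

For the lower bound, choose a continuous $\psi\ne0$, compactly supported in $\{\rho>\rho_*-\delta\}$, with $\int\psi\rho=0$. The vector $(\psi(x_i))_i$ changes by $o(\sqrt n)$ in norm when its labelled entries are set to zero and $P$ is applied. By the first claim, its Rayleigh quotient for $W$ tends to $\int\rho^2\psi^2/\int\rho\psi^2\ge\rho_*-\delta$. ∎

For an index set $B$, let $R_B=(\zeta I-W_{BB})^{-1}$. Call $i\in B$ *$\delta'$-interior* if $\|x_i-x_b\|\ge\delta'$ for all $b\notin B$.

**Lemma 2.** *Fix $\delta,\delta'>0$. There is $\theta>0$ such that the following estimates hold uniformly in $B$, in complex $\zeta$ with $|\zeta|\ge\max_{i\in B}\rho_i+\delta$, in $i,j\in B$ and in $1\le k\le m$:*
$$\big|\zeta^{k+1}nh^p\,[R_B^k-\zeta^{-k}I]_{ij}\big|\le Ce^{-2\theta\|\xi_{ij}\|}, \tag{5}$$
*and, if $i$ is $\delta'$-interior,*
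$$[R_B^k1]_i=(\zeta-\rho_i)^{-k}+o(1)|\zeta|^{-k-1}, \tag{6}$$
$$\zeta^{m+1}nh^p\,[R_B^m-\zeta^{-m}I]_{ij}=\Gamma(\rho_i/\zeta,\xi_{ij})+o(1)e^{-\theta\|\xi_{ij}\|}. \tag{7}$$

*Proof.* Choose $\theta$ so that $\rho_*\big(\int\eta_1e^{2\theta\|\xi\|}d\xi-1\big)<\delta/4$, and put $\beta=\max_B\rho_i+\delta/2$. Lemma 1 gives $\sum_bW_{ib}e^{2\theta\|\xi_{ib}\|}\le\beta$ for $i\in B$, and each term of this sum is at most $C/(nh^p)$. The triangle inequality then yields, for all $t\ge1$,
$$[W_{BB}^t1]_i\le\beta^t,\qquad nh^p[W_{BB}^t]_{ij}\le C\beta^{t-1}e^{-2\theta\|\xi_{ij}\|}.$$
The ratio $\beta/|\zeta|$ is bounded away from one. Hence the series
$$\zeta^{k+1}(R_B^k-\zeta^{-k}I)=\sum_{t\ge1}\binom{t+k-1}{t}\zeta^{1-t}W_{BB}^t$$
gives (5), and its limit can be computed term by term.

For fixed $t$, we claim that uniformly in $i,j$,
$$[W^t1]_i=\rho_i^t+o(1),\qquad nh^p[W^t]_{ij}=\rho_j^{t-1}\eta_t(\xi_{ij})+o(1).$$
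Both follow by induction from Lemma 1. For the second, use $\eta_1*\eta_t=\eta_{t+1}$ and the fact that $(\rho_i-\rho_j)\eta_t(\xi_{ij})\to0$ uniformly. That fact also lets us replace $\rho_j$ by $\rho_i$.

A walk of $t$ steps that starts at an interior index and leaves $B$ has a step of length at least $\delta'/t$. Such walks have total weight at most $n^te^{-\delta'^2/(2t^2h^2)}=O(n^{-\infty})$. So the same limits hold for $W_{BB}$.

This proves (6), and (7) with error $o(1)$. The convolution argument behind (5) also gives $|\Gamma(\rho_i/\zeta,\xi)|\le Ce^{-2\theta\|\xi\|}$, so that error is at most $Ce^{-2\theta\|\xi_{ij}\|}$ as well. The geometric mean of the two bounds gives (7). ∎

## B. Proof of Theorem 1

Apply Lemma 2 with $B=\{1,\dots,n\}$ and $|\zeta|\ge\rho_*+\delta/2$. By (6), and by the law of large numbers for the moments of the $\rho_i$,
$$v_i=\frac1{\zeta-\rho_i}+\frac{o(1)}{|\zeta|^2},\qquad \frac{1_n^{\mathsf T}v}n=g(\zeta)+\frac{o(1)}{|\zeta|^2}.$$
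Since $\operatorname{Re}\frac1{1-w}\ge\frac12$ for $|w|<1$, we have $|\zeta g(\zeta)|\ge\frac12$. Identity (3) therefore gives
$$n\big[(\zeta I-K)^{-1}-R\big]_{ij}=F_{ij}(\zeta)+\frac{o(1)}{|\zeta|^2},$$
where
$$F_{ij}(\zeta)=\frac1\zeta-\frac1{g(\zeta)(\zeta-\rho_i)(\zeta-\rho_j)}=O(|\zeta|^{-2}).$$

Let $G=(\alpha I-K)^{-m}$. Apply $\mathcal D_\alpha$ by Cauchy's formula on the circle $|\zeta-\alpha|=\varepsilon\alpha$, with $\varepsilon$ small and fixed. Together with (7), this gives
$$\alpha^{m+1}n\,[G-\alpha^{-m}I]_{ij}=h^{-p}\Big(\Gamma(\rho_i/\alpha,\xi_{ij})+o(1)e^{-\theta\|\xi_{ij}\|}\Big)+\mathcal D_\alpha F_{ij}+o(1), \tag{8}$$
with $\mathcal D_\alpha F_{ij}=O(1)$, uniformly in $\alpha\ge\rho_*+\delta$.

By (8), (4) and $n_l=o(n)$, the absolute row sums of $\alpha^mG_{ll}-I$ are $o(1)$. System (1) reads $f=Ga$ with $a_l=(G_{ll}+\lambda^{-1}I)^{-1}y$. Hence $a_j=\alpha^m\omega\,(y_j+o(1))$, uniformly in $j\in\mathcal L$.

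Because $\sum_jy_j=0$, we have $\frac1{n_l}\sum_jy_j\mathcal D_\alpha F_{ij}=\Phi_\alpha(\rho_i)$. So (8) gives, for $i\in\mathcal U$,
$$\frac{\alpha n}{\omega n_l}f_i=N_\alpha(x_i)+\Phi_\alpha(\rho_i)+o(1)\big(1+H(x_i)\big),\qquad H(x)=\frac1{n_lh^p}\sum_{j\in\mathcal L}e^{-\theta\|x-x_j\|/h}.$$
Since $\mathbb EH(x_i)\le C$, Markov's inequality proves the first statement.

For the second, note that $|N_\alpha|\le CH$. Subadditivity of the square root gives $\mathbb E\sqrt{H(x_i)}\le C\sqrt{n_lh^p}\to0$. ∎

## C. Proof of Theorem 2

**Lemma 3.** *The last three conditions of Assumption 2 hold for almost every $(\rho_j)\in(0,\rho_*)^{n_l}$.*

*Proof.* For $n_l=2$ they hold whenever the two densities differ, by strict monotonicity. Let $n_l\ge3$. The first two conditions exclude zero sets of nonconstant analytic functions.

For the third, put $w_j=\alpha/(\alpha-\rho_j)$ and $\chi(w)=\Gamma(1-1/w,0)$. Then $S(\alpha)=0$ means that $w$ lies in the convex set $\mathcal H=\{w\in(1,\infty)^{n_l}:y^{\mathsf T}w=0\}$, and $M=\sum_jy_j\chi(w_j)$.

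Suppose $M$ vanished identically on $\mathcal H$. Its gradient would be parallel to $y$, so $\chi'(w_1)=\chi'(w_2)$ on an open set of pairs, and $\chi$ would be affine. The coefficients $\binom{t+m-1}t(2\pi t)^{-p/2}$ would then be constant for $t\ge2$. This gives a polynomial identity $\binom{t+m-1}{m-1}^2=Ct^p$, which fails at $t=0$.

So the zeros of $M$ form a null set $\mathcal Z$ in $\mathcal H$. The bad vectors $(\rho_j)$ lie in the image of $\mathcal Z\times(0,\infty)$ under $(w,\alpha)\mapsto(\alpha-\alpha/w_j)_j$. This is a smooth map between manifolds of dimension $n_l$, so the image is null. ∎

**Reduction.** Let $\mathcal Q$ be the compact set of polynomials of degree at most $m$ with unit coefficient vector. We show that each $f$ has some $q\in\mathcal Q$ with
$$f_i=\pi_i\big(q(\rho_i)+o(1)\big),\qquad\pi_i>0, \tag{9}$$
uniformly in $f$, outside an arbitrarily small fraction of the indices.

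This suffices. The set $\{r\in[0,\rho_*]:|q(r)|\le\varepsilon\}$ is a union of at most $m+1$ intervals, whose lengths tend to zero with $\varepsilon$ uniformly on $\mathcal Q$. As $\rho(x)$ has no atom, the Glivenko–Cantelli theorem shows that these intervals contain a uniformly small fraction of the $\rho_i$.

**Three ranges of $\alpha$.** Expanding at $\zeta=\infty$ gives
$$\Phi_\alpha(r)=-\frac m{n_l}\sum_jy_j\rho_j+O(1/\alpha),$$
uniformly on $[0,\rho_*]$. By Assumption 2 and compactness, there are $A,c>0$ such that every $\alpha\ge\rho_*-c$ falls in one of the following cases:

- (a) $\alpha\ge A$, and $|\Phi_\alpha|\ge c$ on $[0,\rho_*]$;
- (b) $\rho_*+c\le\alpha\le A$ and $|S(\alpha)|\ge c$;
- (c) $\alpha\le A$ and $|M(\alpha)|\ge c$.

By Lemma 1, these cover all $\alpha\ge\|K_{uu}\|$.

In case (a), Theorem 1 gives (9) with $q=\pm1$. In case (b), it gives (9) with $q$ proportional to the polynomial $(\alpha-r)^m\Phi_\alpha(r)$. The norm of this polynomial is bounded below, because its value at $r=\alpha$ is $-\alpha^{m+1}S(\alpha)/g(\alpha)$.

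In case (c), $\alpha I-W$ may be singular, so we invert it only where the density is low.

**Case (c): the form of the scores.** Take $\delta>0$ small, with $\rho_j\le\rho_*-3\delta$ on $\mathcal L$. By Lemma 1, $\alpha\ge\rho_*-\delta$. Set
$$B=\{i:\rho_i\le\rho_*-2\delta\},\qquad B'=\{i:\rho_i\le\rho_*-3\delta\}.$$
Lemma 2 applies to $B$ with $\zeta=\alpha$. By uniform continuity of $\rho$, the indices of $B'$ are $\delta'$-interior for some fixed $\delta'>0$.

Let $s_0=\frac1n1_n^{\mathsf T}f$ and $f^{(k)}=(\alpha I-K)^kPf$, so that $f^{(m)}=a-\alpha^ms_01_n$. These vectors and $a$ have norm $O(n^D)$.

On vectors orthogonal to $1_n$, the actions of $K$ and $W$ differ by a multiple of $1_n$. So there are scalars $s_1,\dots,s_m$ with
$$(\alpha I-W)f^{(k-1)}=f^{(k)}+s_k1_n\quad(k<m),\qquad(\alpha I-W)f^{(m-1)}=a+s_m1_n.$$
Restricting these equations to the rows in $B$ and solving them in turn gives
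$$f_B=\sum_{k=0}^ms_kR_B^k1+R_B^ma_B+\sum_{k=1}^mR_B^kW_{BB^c}f^{(k-1)}_{B^c}.$$
By (5), the last sum is $O(n^{-\infty})$ on $B'$. Write $|s|=\max_{0\le k\le m}|s_k|$. Then (6) gives, for $i\in B'$,
$$f_i=\sum_{k=0}^m\frac{s_k}{(\alpha-\rho_i)^k}+o(1)|s|+\sum_{j\in\mathcal L}[R_B^m]_{ij}a_j+O(n^{-\infty}). \tag{10}$$

**Case (c): the coefficients cannot all be small.** Evaluate (10) at a labelled index $j$. The other labels contribute $O(n^{-\infty})$, by (5). Using $f_j+a_j/\lambda=y_j$ and (7), we get
$$y_j=\Big(\frac1\omega+\frac{\Gamma(\rho_j/\alpha,0)+o(1)}{\alpha nh^p}\Big)\frac{a_j}{\alpha^m}+O(|s|)+O(n^{-\infty}).$$
Solve for $a_j$ and sum over $j$. The leading terms cancel because $\sum_jy_j=0$. Also $K1_n=0$ gives $\sum_ja_j=\alpha^mns_0$. Therefore
$$ns_0=-\frac{\omega^2\,(M(\alpha)+o(1))}{\alpha nh^p}+O(|s|)+O(n^{-\infty}).$$
Here $|M(\alpha)|\ge c$ and $\omega\ge c'n^{-D}$, so $|s|\ge n^{-2D-2}$ for large $n$.

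**End of the proof.** Let $i\in B'$ be at distance at least $\delta$ from the labelled points. The last two terms of (10) are then $O(n^{-\infty})=o(1)|s|$. So (9) holds with $q$ proportional to $\sum_ks_k(\alpha-r)^{m-k}$, whose norm is comparable to $|s|$.

The remaining points lie in $\{\rho>\rho_*-3\delta\}$ or within $\delta$ of a label. The probability of this region tends to zero with $\delta$. ∎

## D. Proof of Theorem 3

Write $\sigma=\sqrt{2\log(\alpha/\rho)}$ and $d=d_\alpha$. Since $\sigma$ is smooth and bounded away from zero, $d$ is the distance of a complete Riemannian metric.

**A sum over walks.** Let $\phi$ be a feature map for $\kappa$, and let $A=I-\alpha^{-1}\sum_{i\in\mathcal U}\phi(x_i)\otimes\phi(x_i)$. By Lemma 1, $A$ is positive and invertible. Define
$$T(x,x')=\langle\phi(x),A^{-1}\phi(x')\rangle=\sum_{t\ge1}\alpha^{1-t}\sum_{i_1,\dots,i_{t-1}\in\mathcal U}\kappa(x,x_{i_1})\cdots\kappa(x_{i_{t-1}},x').$$
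The matrix $K^\circ$ is the Gram matrix of the features projected onto $\phi(\bar x)^\perp$. The compression of $A$ to that subspace is inverted by the same rank-one formula as in (3). This gives
$$\alpha f_i^\circ=\sum_{j\in\mathcal L}y_j\Big[T(x_i,x_j)-\frac{T(x_i,\bar x)\,T(\bar x,x_j)}{T(\bar x,\bar x)}\Big], \tag{11}$$
where $T(\bar x,\bar x)\ge\kappa(\bar x,\bar x)\ge1/n$.

**Upper bound.** Fix $z\in\mathbb R^p$, $L>0$ and $\delta\in(0,1)$. Mollify $(1-\delta)\min(d(\cdot,z),L)$. This gives a smooth $\psi$ within $\delta$ of it, constant outside a compact set, with $\|\nabla\psi\|^2\le(1-\delta)\sigma^2$. By Lemma 1,
$$\sum_bW_{ib}\,e^{(\psi(x_i)-\psi(x_b))/h}=\rho_i\,e^{\|\nabla\psi(x_i)\|^2/2}+o(1)\le\alpha(\rho_*/\alpha)^\delta+o(1),$$
which stays below $\alpha$.

Also $\kappa(x,x')e^{(\psi(x)-\psi(x'))/h}\le1$ for all $x,x'$ and large $n$, since $\psi$ is Lipschitz. Summing over walks gives $T(x,x')\le Cn\,e^{(\psi(x')-\psi(x))/h}$. Hence, whenever $x'\to z$,
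$$h\log T(x,x')\le-d(x,z)+o(1), \tag{12}$$
uniformly for $x$ in compact sets.

**Lower bound.** Fix $x\ne z$. Parametrize a minimizing geodesic $\gamma:[0,\tau]\to\mathbb R^p$ from $x$ to $z$ so that $\|\dot\gamma\|=\sigma(\gamma)$. Then $\int_0^\tau\sigma(\gamma)^2=d(x,z)$. Let $t=\lceil\tau/h\rceil$ and $\gamma_k=\gamma(k\tau/t)$.

Let $Z_0,\dots,Z_t$ be a standard Gaussian random walk conditioned on $Z_0=Z_t=0$. Set $w_k=\gamma_k+hZ_k$, and write $\Delta$ for increments. Let $\mathcal E$ be the event
$$\max_k\|Z_k\|\le t^{2/3},\qquad\Big|\sum_k\frac{\Delta\gamma_k\cdot\Delta Z_k}h\Big|\le t^{2/3},\qquad\sum_k\|\Delta Z_k\|\le4\sqrt p\,t.$$
The Gaussian variables in the first two conditions have variance $O(t)$. With Markov's inequality for the third, $\mathbb P(\mathcal E)\ge\frac12$ for large $n$.

Tile $\mathbb R^p$ by cubes of side $\delta h$. By a Chernoff bound, every cube $Q$ within distance one of $\gamma$ contains at least $e^{-\delta}n\int_Q\rho$ unlabelled points. On $\mathcal E$, moving each $w_k$ within its cube changes $\sum_k\|\Delta w_k\|^2/(2h^2)$ by at most $C\delta t$. Keeping only the walks of $t$ steps, we obtain
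$$n\,e^{C\delta t}\,T(x,z)\ \ge\int_{\mathcal E}\ \prod_{k=1}^th^{-p}\eta_1\Big(\frac{\Delta w_k}h\Big)\prod_{k=1}^{t-1}\frac{\rho(w_k)}\alpha\,dw.$$
After the change of variables $w\mapsto Z$, the right side equals
$$\frac{\eta_t(0)}{h^p}\,\mathbb E\Big[1_{\mathcal E}\exp\Big(-\sum_k\frac{\|\Delta\gamma_k\|^2}{2h^2}-\sum_k\frac{\Delta\gamma_k\cdot\Delta Z_k}h-\sum_{k=1}^{t-1}\frac{\sigma(w_k)^2}2\Big)\Big].$$
On $\mathcal E$, the first and third sums are each $(d(x,z)+o(1))/(2h)$, and the second is $o(1/h)$. Letting $\delta\to0$ gives
$$h\log T(x,z)\ge-d(x,z)-o(1). \tag{13}$$

**Ties are negligible.** Let $z\ne z'$. At almost every point where $d(\cdot,z)=d(\cdot,z')$, both functions are differentiable with the same gradient. The minimizing geodesics from such a point to $z$ and to $z'$ would have the same initial velocity and the same length, which is impossible. So almost every $x$ has a unique nearest label.

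Next, fix a minimizing geodesic from a labelled point $x_j$ to $\bar\mu$. If $d(x,\bar\mu)+d(\bar\mu,x_j)=d(x,x_j)$, then $x$ lies on its continuation, because minimizing paths have no corners. This curve is a null set, as $p\ge2$.

**End of the proof.** Condition on $x_i=x$ outside these null sets, and let $j^*$ be its nearest label. By (12), (13) and $\bar x\to\bar\mu$, every other term of (11) is exponentially smaller than $T(x,x_{j^*})$. Thus $\operatorname{sign}f_i^\circ=\operatorname{sign}y_{j^*}$ with probability tending to one. Exchangeability and Markov's inequality complete the proof. ∎

## E. Proof of Theorem 4

**Linearization.** Let $\chi(t)=e^t-1-t$, $\tilde x_i=x_i-\bar x$ and $w_i=e^{-\|\tilde x_i\|^2/(2p)}$. Then $w_i\to e^{-1/2}$ uniformly, and
$$K^\circ_{ij}=w_iw_j\Big(\frac{\tilde x_i^{\mathsf T}\tilde x_j}p+\chi\Big(\frac{\tilde x_i^{\mathsf T}\tilde x_j}p\Big)\Big).$$
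Let $z_i=x_i-\mathbb Ex_i$. For i.i.d. standard Gaussian vectors with $p/n\to c_0$, and a smooth $\chi$ with $\chi(0)=\chi'(0)=0$, Theorem 2.1 of El Karoui (2010) states that
$$\Big\|\{\chi(z_i^{\mathsf T}z_j/p)\}_{i,j}-\frac{\chi''(0)}{2p}1_n1_n^{\mathsf T}-\chi(1)I\Big\|\to0.$$

Gaussian tail bounds give $\max_{i,j}|\tilde x_i^{\mathsf T}\tilde x_j-z_i^{\mathsf T}z_j|=O(\log n)$ and $\max_{i\ne j}|z_i^{\mathsf T}z_j|=O(\sqrt{p\log n})$. Since $\chi'(0)=0$, replacing $z$ by $\tilde x$ changes each off-diagonal entry by $O((\log n/p)^{3/2})$ and each diagonal entry by $o(1)$. Hence, in operator norm,
$$ec_0K^\circ=K^{\rm lin}+\frac{1_n1_n^{\mathsf T}}{2n}+(e-2)c_0I+o(1).$$

Put $V=\alpha I-K^{\rm lin}_{uu}\succeq\delta I$ and $\mathbf e=1_{n_u}/\sqrt{n_u}$. Since $\sum_jy_j=0$,
$$\Big(V-\frac{c_u}2\mathbf e\mathbf e^{\mathsf T}+o(1)\Big)f_u^\circ=Vf_u^{\rm lin}+o(\sqrt n). \tag{14}$$
It suffices to prove that
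$$\mathbf e^{\mathsf T}V^{-1}\mathbf e\le1/c_u,\qquad\mathbf e^{\mathsf T}f_u^{\rm lin}=o(\sqrt n). \tag{15}$$
Indeed, the first bound gives $V-\frac{c_u}2\mathbf e\mathbf e^{\mathsf T}\succeq V/2$. The second, together with $\|f_u^{\rm lin}\|=O(\sqrt n)$, shows that $f_u^{\rm lin}$ also solves (14) up to $o(\sqrt n)$.

**Proof of (15).** Let
$$Y=n^{-1/2}[\tilde x_i]_{i\in\mathcal U},\qquad\beta=Y\mathbf e,\qquad Y_0=Y(I-\mathbf e\mathbf e^{\mathsf T}),\qquad b=n^{-1/2}\sum_{j\in\mathcal L}y_jx_j.$$
Then $K^{\rm lin}_{uu}=Y^{\mathsf T}Y$, $K^{\rm lin}_{ul}y=Y^{\mathsf T}b$ and $YY^{\mathsf T}=Y_0Y_0^{\mathsf T}+\beta\beta^{\mathsf T}$. The matrix $Q=(\alpha I-Y_0Y_0^{\mathsf T})^{-1}$ has norm at most $1/\delta$. The Sherman–Morrison formula gives
$$\mathbf e^{\mathsf T}V^{-1}\mathbf e=\frac1{\alpha(1-\beta^{\mathsf T}Q\beta)},\qquad\mathbf e^{\mathsf T}f_u^{\rm lin}=\frac{\beta^{\mathsf T}Qb}{1-\beta^{\mathsf T}Q\beta}.$$

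The vector $\beta$ is a combination of the $x_i$ whose coefficients are constant on $\mathcal L$ and constant on $\mathcal U$. It is therefore independent of $(Y_0,b)$. It is Gaussian with covariance $\frac{n_l}{n^2}I_p$, and its mean has norm $o(1)$ because the class proportions match. As $\|b\|=O(\sqrt n)$, we get
$$\beta^{\mathsf T}Qb=o(\sqrt n),\qquad\beta^{\mathsf T}Q\beta\le\tfrac1n\operatorname{tr}Q+o(1).$$

Up to a perturbation of bounded rank, $Y_0Y_0^{\mathsf T}$ is a white Wishart matrix. By the Marčenko–Pastur (1967) law, $\alpha$ exceeds the upper edge $(\sqrt{c_0}+\sqrt{c_u})^2$ of the limiting spectrum. The limit of $\frac1n\operatorname{tr}Q$ is at most its value at that edge, which is $\sqrt{c_0}/(\sqrt{c_0}+\sqrt{c_u})$. Thus
$$\alpha(1-\beta^{\mathsf T}Q\beta)\ge c_u+\sqrt{c_0c_u}-o(1),$$
and both parts of (15) follow. ∎
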